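\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\rem}{\mathrm{rem}_n}

\title{Sharp Convergence Rates of the Sinkhorn Algorithm for the Schr\"odinger Bridge with Irreversible Regime Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

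\begin{document}
\maketitle

\begin{abstract}
Eichinger, Kazeykina, Ren and Wang proved that the Sinkhorn algorithm for the regime-switching Schr\"odinger bridge converges exponentially in relative entropy. They assume a smooth positive transition density, compactly supported marginals and a Talagrand inequality. We determine the rate for an arbitrary graph of allowed switches, under a tail condition that requires neither smoothness, compactness nor a functional inequality. Convergence is exponential if and only if a finite condition of Hall type holds for the regime masses. In every other feasible case, the entropy after $n$ steps is asymptotic to $\Gamma/n$, where $\Gamma>0$ is the value of a quadratic program involving only the graph and the masses. The potentials then diverge along an explicit sum of iterated logarithms. These critical asymptotics appear to be new even for matrices with more than two blocks. For compact supports we also find the optimal exponential rate, up to constants that are uniform as switching intensities vanish.
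\end{abstract}

\section{Introduction}

Given a reference process and two probability measures, the Schr\"odinger bridge is the path law that has these measures as endpoint marginals and is closest to the reference in relative entropy \cite{Leonard}. The standard way to compute it is the Sinkhorn algorithm, which corrects the two marginals in turn.

We study the regime-switching version introduced in \cite{ZC}. The reference process $Z_t=(X_t,I_t)$ lives on $E=\R^d\times\{1,\dots,m\}$ and satisfies
\begin{equation}\label{eq:model}
dX_t=b_{I_t}(t,X_t)\,dt+\sigma_{I_t}(t,X_t)\,dW_t ,
\end{equation}
while $I_t$ jumps from $i$ to $j$ with intensity $\lambda_{ij}(t,X_t)$. Write $r_{ij}(x,y)$ for the transition density over $[0,T]$, and $\rho,\mu$ for the prescribed marginals. The main theorem of Eichinger, Kazeykina, Ren and Wang \cite{EKRW} states that the Sinkhorn couplings converge exponentially in relative entropy. It assumes that $\rho,\mu$ are absolutely continuous and compactly supported, that $\mu$ satisfies a $T_2$ inequality in each regime, and that all the $r_{ij}$ are $C^2$ and strictly positive on the supports.

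Strict positivity requires every terminal regime to be reachable from every initial one. This excludes natural models, such as a disease whose stages can only advance. In those models whole blocks of $r$ vanish, and the cost $-\log r$ takes the value $+\infty$. We treat all switching graphs and prove three results.
\begin{enumerate}
\item Convergence is exponential if and only if the regime masses admit a coupling that charges every reachable pair of regimes (Theorem~\ref{thm:exp}). This contains the convergence theorem of \cite{EKRW}. It allows noncompact marginals with sufficiently light Gaussian tails, and we verify its hypotheses for state-dependent coefficients.
\item In every other feasible case,
\[
n\,H(\pi^{\rho,\mu}\mid\pi^{n+1,n})\longrightarrow\Gamma>0 .
\]
The constant depends only on the graph and the regime masses. It does not depend on the drifts, volatilities, sizes of the intensities, horizon, laws within the regimes or initialization. We also find the leading term of the marginal error and expand the potentials up to bounded terms (Theorem~\ref{thm:crit}).
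\item For compact supports, the optimal exponential rate is comparable to that of a matrix scaling problem of size at most $m\times m$ (Theorem~\ref{thm:rate}). This sharpens \cite{EKRW} for positive kernels too. In a progression model with reset intensity $\eps$, for example, it gives the rate $1-\Theta(\eps^{1/m})$.
\end{enumerate}

For kernels bounded above and away from zero, exponential convergence is classical and follows from Hilbert's projective metric \cite{CGP}; see \cite[Theorem~2.2]{ADM} for a statement in relative entropy. Unbounded costs have been treated by a generalized projective metric \cite{Eckstein}, by semiconcavity \cite{CCGT} and by Lyapunov functions \cite{ADM}. Polynomial upper bounds under weaker hypotheses are given in \cite{GN}. These works concern finite costs.

For matrices with zero entries, the link between linear convergence and exact scalability goes back to Soules \cite{Soules} and Achilles \cite{Achilles}, and Knight \cite{Knight} expressed the rate through a singular value. Without exact scalability, Qu, Galichon, Gao and Ugander \cite{QGGU} proved a lower bound of order $1/n$, and G.~Wang \cite{Wang} proved the matching upper bound. The closest result to ours is due to Holmes \cite{Holmes}. For matrices with two diagonal blocks he obtains the leading coefficient, as well as a second-order term and a transition profile, which we do not pursue. He leaves the case of several blocks as a conjecture. Theorem~\ref{thm:crit} covers any number of blocks in any arrangement, and the blocks may be integral operators on noncompact spaces.

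Our proof reduces the iteration, with summable errors, to a finite-dimensional gradient flow on an acyclic graph. The asymptotics of that flow, including the quadratic program and the iterated logarithms, are due to Haiden, Katzarkov, Kontsevich and Pandit \cite{HKKP}. Holmes pointed out their relevance to scaling algorithms. A related program describes the implicit bias of gradient descent \cite{Soudry}. We include a proof of the result on the flow that we need; the new step is the reduction to it.

Section~\ref{sec:main} gives the setting and the statements. Section~\ref{sec:proofs} proves the first two theorems, and Section~\ref{sec:rate} proves the third. The Appendix establishes the bounds on the transition density.

\section{Irreversible Switching and the Schr\"odinger Bridge}\label{sec:main}

\subsection{Preliminaries}

Following \cite{EKRW}, we write $\bar\rho(i)$ for the mass that $\rho$ gives to regime $i$, and $\hat\rho_i$ for the conditional law in that regime; likewise for $\mu$. Let $\cI$ and $\cJ$ be the sets of regimes charged by $\rho$ and $\mu$. Functions are considered only on the supports of the marginals. For $z=(x,i)$ and $z'=(y,j)$, put $r(z,z')=r_{ij}(x,y)$. The static Schr\"odinger problem is
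\begin{equation}\label{eq:static}
\inf_{\pi\in\Pi(\rho,\mu)}H(\pi\mid r\,\rho\otimes\mu).
\end{equation}
Couplings are lifted to path laws by inserting the bridges of the reference process. This preserves relative entropies \cite[Section~2]{EKRW}, so our entropy estimates also hold on path space.

\begin{assumption}\label{as:kernel}
There are a set $\cE\subset\cI\times\cJ$, a constant $C_r$ and a function $V:\R^d\to[1,\infty)$, square integrable for $\rho$ and for $\mu$, such that on the supports
\[
r_{ij}=0\quad\text{if }(i,j)\notin\cE,
\qquad
\frac1{V(x)V(y)}\le r_{ij}(x,y)\le C_r\quad\text{if }(i,j)\in\cE .
\]
\end{assumption}

\begin{assumption}\label{as:feas}
The set $\Pi_\cE$ of nonnegative matrices that vanish outside $\cE$ and have marginals $\bar\rho,\bar\mu$ is not empty.
\end{assumption}

The second assumption is necessary for \eqref{eq:static} to be finite. We use no other property of the measurable kernel $r$. In particular, taking Dirac masses for $\hat\rho_i,\hat\mu_j$ gives the general feasible matrix scaling problem.

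\paragraph{Sinkhorn iteration.}
Let $Rg(z)=\int r(z,z')g(z')\mu(dz')$ and $R^*f(z')=\int r(z,z')f(z)\rho(dz)$. An \emph{initialization} is a strictly positive $g^0\in L^1(\mu)$. Set
\[
f^{n+1}=1/Rg^n,\qquad g^{n+1}=1/R^*f^{n+1},\qquad
\pi^{k,n}=f^k(z)\,r(z,z')\,g^n(z')\,\rho\otimes\mu\quad(k=n,n+1).
\]
The marginals of $\pi^{n,n}$ are $\rho^{n,n}:=(f^n/f^{n+1})\rho$ and $\mu$. Those of $\pi^{n+1,n}$ are $\rho$ and $\mu^{n+1,n}:=(g^n/g^{n+1})\mu$.

\subsection{Notations}

Consider a finite directed graph with vertex set $\cV$. For an arc $e=(\alpha,\beta)$ and $\tau\in\R^\cV$, write $\partial_e\tau=\tau_\alpha-\tau_\beta$. Let $\mathcal L$ be a linear form with at least one representation $\mathcal L=\sum_e\gamma_e\partial_e$, $\gamma_e\ge0$. Call an arc \emph{active} if $\gamma_e>0$ in some such representation. By averaging, a single representation is positive on all active arcs.

The \emph{reduction of the graph by $\mathcal L$} is defined as follows. Its vertices are the connected components of $\cV$ for the active arcs, orientation being ignored. It has an arc from one component to another whenever some inactive arc goes from the first to the second. This is a form of the Dulmage--Mendelsohn decomposition \cite{DM}.

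\begin{lemma}\label{lem:acyclic}
Every inactive arc joins two different components, and the reduced graph has no directed cycle.
\end{lemma}

\begin{proof}
Otherwise there are inactive arcs $e_1,\dots,e_k$, $k\ge1$, such that, cyclically, the head of each lies in the component of the tail of the next. Joining them by paths of active arcs gives
$\sum_l\partial_{e_l}+\sum_{e\text{ active}}n_e\partial_e=0$ with integers $n_e$. Add a small positive multiple of this identity to a representation that is positive on the active arcs. The result is a representation that charges $e_1$, a contradiction.
\end{proof}

\begin{definition}[Class graph]
Take the graph on $\cI\sqcup\cJ$ with an arc $i\to j$ for each $(i,j)\in\cE$, and the form $\tau\mapsto\sum_i\bar\rho(i)\tau_i-\sum_j\bar\mu(j)\tau_j$. Its representations are the elements of $\Pi_\cE$. The reduced graph is the \emph{class graph} $\cG$, and its vertices are the \emph{classes}. The problem is \emph{critical} if $\cG$ has at least one arc.
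\end{definition}

Each class $\alpha$ has the same mass $w_\alpha>0$ under $\rho$ and under $\mu$. From now on $\cV$ is the set of classes. Norms and gradients on $\R^\cV$ refer to $\langle\tau,\tau'\rangle=\sum_\alpha w_\alpha\tau_\alpha\tau'_\alpha$. We identify a vector of $\R^\cV$ with the corresponding class-constant function on either endpoint space. For $\phi\in L^1(\mu)$, we write $[\phi]\in\R^\cV$ for the vector of its $\mu$-averages over the classes. The kernel $r^\circ$ equals $r$ when both points are in the same class, and is zero otherwise.

\begin{remark}[Hall condition]\label{rem:hall}
The problem is noncritical exactly when some element of $\Pi_\cE$ is positive on all of $\cE$. If the bipartite graph $\cE$ is connected, this is equivalent to
\[
\bar\mu(B)<\bar\rho(N(B))\qquad\text{for all }\emptyset\ne B\subsetneq\cJ,
\]
where $N(B)$ is the set of neighbours of $B$. Indeed, a matrix positive on $\cE$ sends mass from $N(B)$ to $\cJ\setminus B$. Conversely, in a critical problem, the terminal regimes of a class with no incoming arc form a set $B$ for which equality holds.
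\end{remark}

\begin{definition}[Heights, after \cite{HKKP}]\label{def:height}
The \emph{height} $h$ of an acyclic graph $\cG$ with vertex weights $w$ is the unique minimizer in
\begin{equation}\label{eq:Gamma}
\Gamma:=\min\Bigl\{\sum_\alpha w_\alpha h_\alpha^2:\ \partial_eh\ge1\text{ for every arc }e\Bigr\}.
\end{equation}
The constraints can be met because $\cG$ is acyclic. An arc is \emph{tight} if $\partial_eh=1$. By the Karush--Kuhn--Tucker conditions, $\langle h,\cdot\rangle$ is a nonnegative combination of the forms $\partial_e$ with $e$ tight. Let $\cG'$ be the reduction of the graph of tight arcs by $\langle h,\cdot\rangle$, with weights added over each component.

If $\cG$ has an arc, then $h\ne0$, so $\cG'$ has fewer vertices. Hence the sequence $\cG,\cG',\cG'',\dots$ reaches a graph without arcs. Let $h^1=h,h^2,\dots,h^L$ be the heights of the graphs that precede it, regarded as functions on the vertices of $\cG$.
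\end{definition}

Finally, $\log_l$ denotes the $l$-fold iterated logarithm.

\subsection{Main Results for an Arbitrary Switching Graph}

Assumption~\ref{as:kernel} holds, with $V$ constant and $\cE=\cI\times\cJ$, under the hypotheses of \cite{EKRW}. It also holds in the following situation.

\begin{example}\label{ex:kernel}
Let $b_i,\sigma_i$ be bounded and uniformly Lipschitz in $x$, with $\sigma_i\sigma_i^\top$ uniformly elliptic. Let the intensities be measurable and satisfy $\ell_{ij}\le\lambda_{ij}(t,x)\le\Lambda\ell_{ij}$, with constants $\ell_{ij}\in[0,1]$ that may vanish. Let $k_{ij}$ be the largest product of these constants along a path from $i$ to $j$, with $k_{ii}=1$. The Appendix shows that
\begin{equation}\label{eq:gauss}
C^{-1}k_{ij}\,e^{-|x-y|^2/(2\underline aT)}\le r_{ij}(x,y)\le Ck_{ij},
\end{equation}
with $C,\underline a>0$ independent of $(\ell_{ij})$. Thus Assumption~\ref{as:kernel} holds whenever $e^{2|x|^2/(\underline aT)}$ is integrable for $\rho$ and $\mu$, and $\cE$ is the set of reachable pairs.
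\end{example}

\begin{theorem}[Criterion for exponential convergence]\label{thm:exp}
Let Assumptions~\ref{as:kernel} and~\ref{as:feas} hold. Then \eqref{eq:static} has a unique solution. It has the form $\pi^{\rho,\mu}=f(z)r^\circ(z,z')g(z')\,\rho\otimes\mu$, and we normalize $g$ by $[\log g]=0$.

If the problem is not critical, there is $\theta\in(0,1)$ such that, for every initialization and some $C$ depending on it,
\[
H(\pi^{\rho,\mu}\mid\pi^{n+1,n+1})\le H(\pi^{\rho,\mu}\mid\pi^{n+1,n})\le C\theta^n,\qquad n\ge1 .
\]
If the problem is critical, no initialization gives exponential convergence.
\end{theorem}

A positive kernel is never critical, because $\bar\rho\otimes\bar\mu\in\Pi_\cE$. So Theorem~\ref{thm:exp} contains the exponential convergence theorem of \cite{EKRW}.

\begin{theorem}[Exact asymptotics in the critical case]\label{thm:crit}
Let Assumptions~\ref{as:kernel} and~\ref{as:feas} hold, and let the problem be critical. Let $\Gamma>0$ and $h^1,\dots,h^L$ be associated with its class graph. For every initialization, the following hold as $n\to\infty$.
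\begin{enumerate}
\item \textbf{Couplings.} Both $nH(\pi^{\rho,\mu}\mid\pi^{n+1,n})$ and $nH(\pi^{\rho,\mu}\mid\pi^{n+1,n+1})$ tend to $\Gamma$.
\item \textbf{Marginals.} One has
\[
n\Bigl(\frac{d\mu^{n+1,n}}{d\mu}-1\Bigr)\to-h^1\quad\text{in }L^2(\mu),
\qquad n^2H(\mu\mid\mu^{n+1,n})\to\frac\Gamma2 .
\]
\item \textbf{Potentials.} The vectors $\tau^n=[\log g^n]$ satisfy
\begin{gather*}
\tau^n=h^1\log n+h^2\log_2n+\dots+h^L\log_Ln+O(1),\\
\|\log f^{n+1}-\log f+\tau^n\|_{L^2(\rho)}+\|\log g^n-\log g-\tau^n\|_{L^2(\mu)}=O(1/n).
\end{gather*}
\end{enumerate}
\end{theorem}

\begin{example}[Progression through stages]\label{ex:chain}
Allow only the switches $i\to i+1$, and let all regime masses be positive. Then $\cE=\{(i,j):i\le j\}$, and feasibility means
\[
\bar\mu(1)+\dots+\bar\mu(k)\le\bar\rho(1)+\dots+\bar\rho(k),\qquad1\le k<m .
\]
Convergence is exponential exactly when all these inequalities are strict. Otherwise the equalities cut $\{1,\dots,m\}$ into consecutive intervals, which are the classes by Remark~\ref{rem:hall}. Number them in order. Every admissible $h$ in \eqref{eq:Gamma} has $h_\alpha-h_\beta\ge\beta-\alpha$ for $\alpha<\beta$, and equality is possible. Hence
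\[
\Gamma=\sum_{\alpha<\beta}w_\alpha w_\beta(\beta-\alpha)^2 .
\]
If $\bar\rho=\bar\mu$, this is the variance of the initial stage. With two classes, the $L^1$ marginal error is asymptotic to $2w_1w_2/n$, in agreement with \cite{Holmes}.
\end{example}

\begin{example}[An iterated logarithm]
Allow the switches $1\to2$, $3\to2$, $3\to4$, and let $\bar\rho=\bar\mu$ be uniform. Each regime is a class, $h^1=\frac12(1,-1,1,-1)$ and $\Gamma=\frac14$. The arc $3\to2$ is tight but inactive for $\langle h^1,\cdot\rangle$. Therefore $L=2$ and $h^2=\frac12(-1,-1,1,1)$. The mass that $\pi^{n+1,n}$ moves from regime $3$ to regime $2$ has order $1/(n\log n)$.
\end{example}

\begin{remark}
Replacing $r$ by $r^\circ$ leaves the optimizer unchanged and makes the problem noncritical. So exponential convergence can always be restored by a computation on the regime masses alone. For matrices, such a restriction of the support was proposed in \cite{BV}.
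\end{remark}

The last result describes the optimal exponential rate
\[
\theta_*:=\sup_{g^0}\ \limsup_{n\to\infty}H(\pi^{\rho,\mu}\mid\pi^{n+1,n})^{1/n}.
\]
A noncritical problem splits into independent problems, one for each class. It is therefore enough to consider a single class.

\begin{theorem}[Size of the optimal rate]\label{thm:rate}
Suppose that $e^{-M}k_{ij}\le r_{ij}\le k_{ij}$ on the supports, for a nonnegative matrix $k$ with support $\cE$. Let Assumption~\ref{as:feas} hold, with a single class. Let $\gamma\in\Pi_\cE$ be the diagonal scaling of $k$. Let $\varsigma$ be the second singular value of $\bigl(\gamma_{ij}/\sqrt{\bar\rho(i)\bar\mu(j)}\bigr)$, with $\varsigma=0$ if there is only one row or column. Then
\[
e^{-3(m+1)M}(1-\varsigma^2)\le1-\sqrt{\theta_*}\le e^{3(m+1)M}(1-\varsigma^2).
\]
\end{theorem}

The matrix $\gamma$ exists by Theorem~\ref{thm:exp} applied to $r=k$. In Example~\ref{ex:kernel} with compact supports, \eqref{eq:gauss} shows that $M$ is independent of $(\ell_{ij})$. It does depend on $T$, and we make no claim of sharpness as $T\to0$.

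\begin{example}[Rare recovery]
In Example~\ref{ex:kernel}, take compact supports, $\bar\rho=\bar\mu$ positive and $\ell_{i,i+1}=1$. Add either a reset $\ell_{m1}=\eps$, or stepwise recovery $\ell_{i+1,i}=\eps$. The kernel is then positive, and as $\eps\to0$,
\[
1-\theta_*\asymp\eps^{1/m}\quad\text{(reset)},\qquad
1-\theta_*\asymp\eps^{1/2}\quad\text{(stepwise recovery)}.
\]
To see this, let $\delta$ be $\eps^{1/m}$ or $\eps^{1/2}$, respectively. Then $\delta^{j-i}k_{ij}$ equals $\delta^{(j-i)\bmod m}$ or $\delta^{|j-i|}$. These matrices are circulant and symmetric, respectively. Changing their diagonals by bounded factors therefore gives a matrix $\gamma$ with both marginals $\bar\rho$, at the price of a bounded increase in $M$. Now $1-\varsigma^2$ is the minimum of $\sum\gamma_{ij}(u_i-v_j)^2$ over all $u$ and all $v$ of variance one. It is $O(\delta)$, by taking $u=v$. It is at least a multiple of $\delta$, because the sum is at least $\frac\delta2\sum_{i<m}(v_i-v_{i+1})^2$.
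\end{example}

\subsection{The Partially Observed Problem}

When only the law of $X_T$ is prescribed, the algorithm of \cite{EKRW} uses the kernel $\sum_jr_{ij}$ and a single terminal regime. If this kernel satisfies Assumption~\ref{as:kernel} with $\cE=\cI\times\{1\}$, as it does in Example~\ref{ex:kernel}, then $\Pi_\cE$ consists of the positive column $\bar\rho$. By Theorem~\ref{thm:exp}, the partially observed algorithm converges exponentially for every switching graph, without compactness or a $T_2$ inequality.

\section{Proofs of Theorems~\ref{thm:exp} and~\ref{thm:crit}}\label{sec:proofs}

Assumptions~\ref{as:kernel} and~\ref{as:feas} are in force. Constants $c,C>0$ may depend on the data and on $g^0$, but not on $n$.

If $g>0$ is integrable, then $Rg$ lies between positive multiples of $1/V$ and of $1$, and the same is true for $R^*$. By induction, $f^n$ and $g^n$ lie between positive multiples of $1$ and of $V$ for each $n\ge1$. In particular their logarithms are square integrable.

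We first separate the divergent part of the potentials. For $n\ge1$, set
\[
\tau^n=[\log g^n],\quad
\tilde f^n=e^{\tau^n}f^{n+1},\quad
\tilde g^n=e^{-\tau^n}g^n,\quad
\tilde g^n_+=e^{-\tau^n}g^{n+1},\quad
\eps_n=\sum_ee^{-\partial_e\tau^n},
\]
where the sum runs over the arcs of $\cG$. Let $R^\circ$ be the operator with kernel $r^\circ$. Let $R_\tau$ be the operator whose kernel is $e^{-\partial_e\tau}r(z,z')$ when the classes of $z,z'$ form an arc $e$, and zero otherwise. The iteration becomes
\begin{equation}\label{eq:norm}
1/\tilde f^n=(R^\circ+R_{\tau^n})\tilde g^n,\qquad
1/\tilde g^n_+=(R^\circ+R_{\tau^n})^*\tilde f^n .
\end{equation}
The kernel of $R_{\tau^n}$ is at most $C_r\eps_n$. The next lemma is a blockwise version of standard estimates based on Jensen's inequality; see \cite{Nutz}.

\begin{lemma}[A priori bounds]\label{lem:apriori}
For all $n\ge1$,
\[
c\le\tilde f^n,\ \tilde g^n,\ \tilde g^n_+\le CV,\qquad
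|\tau^{n+1}-\tau^n|\le C,\qquad
\eps_n^2\le CH(\mu\mid\mu^{n+1,n}).
\]
Moreover, $\sum_{n\ge1}H(\mu\mid\mu^{n+1,n})<\infty$.
\end{lemma}

\begin{proof}
Let $F^n_i=\int\log f^n_i\,d\hat\rho_i$, $G^n_j=\int\log g^n_j\,d\hat\mu_j$ and $S^{k,n}=\int\log f^k\,d\rho+\int\log g^n\,d\mu$. The formulas for the marginals give
\begin{equation}\label{eq:incr}
S^{n+1,n}-S^{n,n}=H(\rho\mid\rho^{n,n})\ge0,\qquad
S^{n+1,n+1}-S^{n+1,n}=H(\mu\mid\mu^{n+1,n})\ge0 .
\end{equation}
Let $k\in\{n,n+1\}$. The measure $\pi^{k,n}$ has mass one, so Jensen's inequality on a block $(i,j)\in\cE$ gives
\[
1\ge\bar\rho(i)\bar\mu(j)\exp\Bigl(F^k_i+G^n_j-\int\log V\,d\hat\rho_i-\int\log V\,d\hat\mu_j\Bigr).
\]
Hence $F_i^k+G_j^n\le C$ on $\cE$. Choose $\gamma\in\Pi_\cE$ positive on all active pairs. Then
\[
S^{1,1}\le S^{k,n}=\sum_{i,j}\gamma_{ij}(F^k_i+G^n_j)\le C .
\]
With \eqref{eq:incr}, this proves the summability. It also shows that $|F^k_i+G^n_j|\le C$ on active pairs. These pairs connect each class, so for $i,j$ in a class $\alpha$,
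\[
|G^n_j-\tau^n_\alpha|+|F^n_i+\tau^n_\alpha|+|F^{n+1}_i+\tau^n_\alpha|\le C .
\]
It follows that $|\tau^{n+1}-\tau^n|\le C$. The upper bound on $\cE$ gives $\partial_e\tau^n\ge-C$ for every arc, so $\eps_n\le C$.

For an active pair $(i,j)$, Jensen's inequality also gives
\[
1/f^{n+1}_i(x)\ge c\,e^{G^n_j}/V(x),\qquad 1/g^n_j(y)\ge c\,e^{F^n_i}/V(y).
\]
Thus $\tilde f^n,\tilde g^n\le CV$. Inserting this in \eqref{eq:norm} gives $\tilde f^n,\tilde g^n_+\ge c$. The two remaining bounds follow from $\tilde g^n_+=e^{\tau^{n+1}-\tau^n}\tilde g^{n+1}$.

Finally, let $m_e$ be the mass that $\pi^{n+1,n}$ moves along the arc $e$. The bounds just proved show that $m_e\asymp e^{-\partial_e\tau^n}$. The height $h$ of $\cG$ has the same integral under $\rho$ and $\mu$, so
\[
\int h\,d(\mu-\mu^{n+1,n})=\int\bigl(h(z)-h(z')\bigr)\,d\pi^{n+1,n}=\sum_em_e\,\partial_eh\ge c\,\eps_n .
\]
Pinsker's inequality gives the bound on $\eps_n^2$.
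\end{proof}

\begin{lemma}[Limit of the normalized potentials]\label{lem:limit}
There are functions $c\le f,g\le CV$ with $fR^\circ g=1$, $g(R^\circ)^*f=1$ and $[\log g]=0$. The coupling $\pi=fr^\circ g\,\rho\otimes\mu$ is the unique solution of \eqref{eq:static}, and $\log\tilde g^n\to\log g$ in $L^2(\mu)$.
\end{lemma}

\begin{proof}
Every subsequence has a further subsequence along which $\tilde g^n$ converges weakly in $L^2(\mu)$, say to $g'$. The kernel is bounded and $\eps_n\to0$, so \eqref{eq:norm} gives $\tilde f^n\to f:=1/R^\circ g'$ pointwise. By dominated convergence, $\tilde g^n_+\to g:=1/(R^\circ)^*f$ pointwise. The ratio $\tilde g^n/\tilde g^n_+=d\mu^{n+1,n}/d\mu$ tends to $1$ in $L^1(\mu)$, by Lemma~\ref{lem:apriori} and Pinsker's inequality. Hence $\tilde g^n\to g$ in measure. By domination, $\tilde g^n$ and $\log\tilde g^n$ converge in $L^2$. So $g'=g$ and $[\log g]=0$, and $\pi\in\Pi(\rho,\mu)$.

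Let $\pi'\in\Pi(\rho,\mu)$ be absolutely continuous with respect to $r\,\rho\otimes\mu$. Its matrix of regime masses belongs to $\Pi_\cE$, so $\pi'$ is carried by the active blocks. Therefore
\[
H(\pi'\mid r\,\rho\otimes\mu)=H(\pi'\mid\pi)+\int\log f\,d\rho+\int\log g\,d\mu ,
\]
and $\pi$ is the unique minimizer. It determines $f(z)g(z')$ almost everywhere on the active blocks. It therefore determines $g$ up to one factor per class, and $[\log g]=0$ fixes these factors. So the limit does not depend on the subsequence.
\end{proof}

Define $K\phi=fR^\circ(g\phi)$ and $K^*\psi=g(R^\circ)^*(f\psi)$. These are the two conditional expectations under $\pi$. They are contractions in $L^1$ and $L^2$, and they preserve class-constant functions and class averages. Their kernel is at most $CV(x)V(y)$, so they are Hilbert--Schmidt. Moreover,
\begin{equation}\label{eq:dirichlet}
\langle\phi,(I-K^*K)\phi\rangle_{L^2(\mu)}=\min_{\psi\in L^2(\rho)}\int\bigl(\phi(z')-\psi(z)\bigr)^2d\pi .
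\end{equation}
The density of $\pi$ is positive on the active blocks, so this vanishes only for class-constant $\phi$. By compactness,
\begin{equation}\label{eq:chi}
\chi:=\bigl\|K^*K\big|_{\{\phi\in L^2(\mu):\,[\phi]=0\}}\bigr\|<1 .
\end{equation}

For an arc $e=(\alpha,\beta)$, let $\kappa_e\in(0,\infty)$ be the integral of $frg$ against $\rho\otimes\mu$ over $\{z\in\alpha,\ z'\in\beta\}$. Put
\begin{equation}\label{eq:Phi}
\Phi(\tau)=\sum_e\kappa_e\,e^{-\partial_e\tau}.
\end{equation}
Set
\[
u^n=\log\frac{\tilde f^n}f,\qquad v^n=\log\frac{\tilde g^n}g,\qquad
v^n_+=\log\frac{\tilde g^n_+}g=v^{n+1}+\tau^{n+1}-\tau^n,\qquad
\eta_n=\|v^n\|_2+\eps_n .
\]
Then $[v^n]=0$, and $\eta_n\to0$ by the two lemmas above.

\begin{lemma}[Separation of slow and fast variables]\label{lem:split}
There are functions $\xi_e\in L^2(\mu)$ such that
\begin{align}
\tau^{n+1}-\tau^n&=-\nabla\Phi(\tau^n)+O(\eta_{n-1}^2),\label{eq:slow}\\
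v^{n+1}&=K^*Kv^n+\sum_ee^{-\partial_e\tau^n}\xi_e+o(\eta_{n-1})\quad\text{in }L^2(\mu),\label{eq:fast}\\
H(\pi\mid\pi^{n+1,n})&=\Phi(\tau^n)+O(\eta_{n-1}^2).\label{eq:entropy}
\end{align}
\end{lemma}

\begin{proof}
We start with an elementary observation. Let $c\le a,a'\le CV$, let $\phi=\log(a'/a)$, and suppose $\|1/a'-1/a\|_\infty\le\delta$. Since $|a'-a|\le CV|\phi|$ and $V\in L^2$,
\begin{equation}\label{eq:el1}
\|a'-a\|_1\le C\|\phi\|_2 .
\end{equation}
Next, $e^\phi-1=a'(1/a-1/a')$, and there is a symmetric formula for $e^{-\phi}-1$. Hence $|e^{\pm\phi}-1|\le CV\delta$. One of these two quantities is at most $1$, and their product is $e^\phi+e^{-\phi}-2$. Therefore
\begin{equation}\label{eq:el2}
|\phi|\le CV\delta,\qquad 0\le e^{\pm\phi}-1\mp\phi\le C\min\{V\delta,V^2\delta^2\}.
\end{equation}

By \eqref{eq:norm} and \eqref{eq:el1},
\[
\|1/\tilde f^n-1/f\|_\infty\le C\|\tilde g^n-g\|_1+C\eps_n\le C\eta_n ,
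\]
so $\|u^n\|_2\le C\eta_n$ by \eqref{eq:el2}. The same argument for the second half-step gives $\|1/\tilde g^n_+-1/g\|_\infty\le C\eta_n$ and $\|v^n_+\|_2\le C\eta_n$. The decomposition $v^n_+=v^{n+1}+(\tau^{n+1}-\tau^n)$ is orthogonal, so both terms are $O(\eta_n)$. Consequently $\eta_{n+1}\le C\eta_n$ and $\|1/\tilde g^{n+1}-1/g\|_\infty\le C\eta_n$. Altogether, for $n\ge2$,
\begin{equation}\label{eq:sup}
\|1/\tilde f^n-1/f\|_\infty+\|1/\tilde g^n-1/g\|_\infty+\|1/\tilde g^n_+-1/g\|_\infty\le C\eta_{n-1}.
\end{equation}

Write $\rem$ for any function that is $O(\eta_{n-1}^2)$ in $L^1$ and $o(\eta_{n-1})$ in $L^2$. The operators $K$ and $K^*$ preserve this property. By dominated convergence, $\min\{V\eta_{n-1},V^2\eta_{n-1}^2\}$ has it. Multiplying \eqref{eq:norm} by $f$ and by $g$ gives
\[
e^{-u^n}=Ke^{v^n}+fR_{\tau^n}\tilde g^n,\qquad
e^{-v^n_+}=K^*e^{u^n}+gR^*_{\tau^n}\tilde f^n .
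\]
Replacing $\tilde g^n,\tilde f^n$ by $g,f$ in the last terms changes them by at most $CV\eps_n\eta_n=\rem$. Expanding the exponentials by \eqref{eq:el2} and \eqref{eq:sup}, we obtain
\begin{equation}\label{eq:lin}
-u^n=Kv^n+fR_{\tau^n}g+\rem,\qquad
-v^n_+=K^*u^n+gR^*_{\tau^n}f+\rem .
\end{equation}
Hence
\[
v^{n+1}+\tau^{n+1}-\tau^n=K^*Kv^n+\bigl(K^*(fR_{\tau^n}g)-gR^*_{\tau^n}f\bigr)+\rem .
\]
The term in parentheses is a combination of fixed $L^2$ functions with coefficients $e^{-\partial_e\tau^n}$. Its average over a class $\alpha$ is
\[
\frac1{w_\alpha}\Bigl(\sum_{e\text{ leaving }\alpha}\kappa_ee^{-\partial_e\tau^n}-\sum_{e\text{ entering }\alpha}\kappa_ee^{-\partial_e\tau^n}\Bigr)=-\nabla\Phi(\tau^n)_\alpha .
\]
Taking class averages, for which the $L^1$ bound on $\rem$ suffices, proves \eqref{eq:slow}. Subtracting the class averages proves \eqref{eq:fast}.

On the active blocks, $d\pi^{n+1,n}/d\pi=e^{u^n(z)+v^n(z')}$. Thus $H(\pi\mid\pi^{n+1,n})=-\int u^nd\rho-\int v^nd\mu$, and integrating the first identity in \eqref{eq:lin} proves \eqref{eq:entropy}.
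\end{proof}

We now study the slow equation. Let $\Theta$ be a smooth convex function. Call a locally Lipschitz curve $\tau$, defined for large $s$, an \emph{approximate trajectory} of $\Theta$ if its defect $\dot\tau+\nabla\Theta(\tau)$ is integrable. Since $\nabla\Theta$ is monotone, two such curves with defects $d_1,d_2$ satisfy
\begin{equation}\label{eq:nonexp}
|\tau_1(s)-\tau_2(s)|\le|\tau_1(s_0)-\tau_2(s_0)|+\int_{s_0}^\infty(|d_1|+|d_2|),\qquad s\ge s_0 .
\end{equation}
The next proposition is essentially a special case of the theory in \cite{HKKP}, and its proof uses their recursive scheme.

\begin{proposition}\label{prop:flow}
Let $\cG$ be a weighted acyclic graph, with $h,h^1,\dots,h^L$ as in Definition~\ref{def:height}. Let $\Phi$ have the form \eqref{eq:Phi}, with all $\kappa_e>0$. Every approximate trajectory of $\Phi$ satisfies, as $s\to\infty$,
\[
\tau(s)=\sum_{l=1}^Lh^l\log_ls+O(1),\qquad
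-s\nabla\Phi(\tau(s))\to h,\qquad s\,\Phi(\tau(s))\to|h|^2 .
\]
\end{proposition}

\begin{proof}
We use induction on the number of vertices. If there is no arc, then $\Phi=0$, $h=0$, $L=0$ and $\dot\tau$ is integrable, so the claim holds. Suppose that there is an arc, and let $\mathcal T$ be the set of tight arcs. Write $\langle h,\cdot\rangle=\sum_{e\in\mathcal T_0}\gamma_e\partial_e$, where $\mathcal T_0$ is the set of active tight arcs and all $\gamma_e>0$. Define
\[
\Psi(\zeta)=\langle h,\zeta\rangle+\sum_{e\in\mathcal T}\kappa_ee^{-\partial_e\zeta}
=\underbrace{\sum_{e\in\mathcal T_0}\bigl(\kappa_ee^{-\partial_e\zeta}+\gamma_e\partial_e\zeta\bigr)}_{\Psi_0(\zeta)}
+\underbrace{\sum_{e\in\mathcal T\setminus\mathcal T_0}\kappa_ee^{-\partial_e\zeta}}_{\Psi_1(\zeta)} .
\]

\emph{Step 1: exact trajectories of $\Psi$.}
Each summand on the right is bounded below. Along a solution of $\dot\zeta=-\nabla\Psi(\zeta)$, the function $\Psi$ decreases. Hence $\partial_e\zeta$ stays bounded for $e\in\mathcal T_0$, and $e^{-\partial_e\zeta}$ stays bounded for $e\in\mathcal T$. Also $\int|\nabla\Psi(\zeta)|^2dt<\infty$. By Cauchy--Schwarz, the solution is global and $\zeta(t)=O(\sqrt t)$. By convexity, $|\nabla\Psi(\zeta(t))|$ is nonincreasing, so it tends to zero.

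\emph{Step 2: logarithmic time.}
Relate two curves by $\tau(s)=ht+\zeta(t)$, where $t=\log s$. Suppose that $\zeta(t)=O(\sqrt t)$. For $e\notin\mathcal T$ we have $\partial_eh>1$, so $s\,e^{-\partial_e\tau(s)}=O(e^{-ct})$. Therefore
\begin{equation}\label{eq:logtime}
s\nabla\Phi(\tau(s))=\nabla\Psi(\zeta(t))-h+O(e^{-ct}),\qquad
s\,\Phi(\tau(s))=|h|^2-\langle\nabla\Psi(\zeta(t)),h\rangle+O(e^{-ct}).
\end{equation}
Since $s\dot\tau=h+\dot\zeta$ and $ds=s\,dt$, such a $\tau$ is an approximate trajectory of $\Phi$ if and only if $\zeta$ is one of $\Psi$.

Fix an exact trajectory $\zeta^0$ of $\Psi$, and let $\zeta$ correspond to the given curve $\tau$. The curve corresponding to $\zeta^0$ is an approximate trajectory of $\Phi$, so \eqref{eq:nonexp} gives
\begin{equation}\label{eq:close}
\zeta(t)=\zeta^0(t)+O(1).
\end{equation}
Thus $\zeta(t)=O(\sqrt t)$, and $\zeta$ is an approximate trajectory of $\Psi$. Moreover, $\nabla^2\Psi$ is bounded within distance $1$ of its range. Let $\delta\in(0,1)$. By \eqref{eq:nonexp}, the exact trajectory started from $\zeta(t_0)$ at a sufficiently large time $t_0$ stays within $\delta$ of $\zeta$. By Step~1, $\limsup|\nabla\Psi(\zeta(t))|\le C\delta$, with $C$ independent of $\delta$. So $\nabla\Psi(\zeta(t))\to0$, and \eqref{eq:logtime} gives the two limits.

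\emph{Step 3: passage to $\cG'$.}
Let $U$ be the space of vectors that are constant on the components of $\mathcal T_0$. It is isometric to the space of functions on the vertices of $\cG'$. Split $\zeta^0=\zeta^\parallel+\zeta^\perp$ along $U\oplus U^\perp$. The function $\Psi_0$ is invariant under translations by $U$. On $U^\perp$ it is coercive with positive definite Hessian, so it has a unique minimizer $\zeta^*$ there. By Step~1, $\zeta^\perp$ is bounded. Hence
\[
|\zeta^\perp-\zeta^*|\le C|\nabla\Psi_0(\zeta^0)|\le C\bigl(|\nabla\Psi(\zeta^0)|+\Psi_1(\zeta^0)\bigr).
\]
Let $h'\in U$ be the height of $\cG'$. Then $\partial_eh'=0$ on $\mathcal T_0$ and $\partial_eh'\ge1$ on $\mathcal T\setminus\mathcal T_0$, so
\[
\Psi_1(\zeta^0)\le-\langle\nabla\Psi(\zeta^0),h'\rangle\le C|\nabla\Psi(\zeta^0)| .
\]
After merging parallel arcs, the function $\widetilde\Phi=\Psi_1(\cdot+\zeta^*)$ on $U$ has the form \eqref{eq:Phi} for $\cG'$. Projecting the equation of $\zeta^0$ on $U$ gives
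\[
|\dot\zeta^\parallel+\nabla\widetilde\Phi(\zeta^\parallel)|\le C\,\Psi_1(\zeta^0)\,|\zeta^\perp-\zeta^*|\le C|\nabla\Psi(\zeta^0)|^2 ,
\]
which is integrable. The induction hypothesis yields $\zeta^\parallel(t)=\sum_{l=2}^Lh^l\log_{l-1}t+O(1)$. Together with \eqref{eq:close} and $t=\log s$, this is the stated expansion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Lemma~\ref{lem:limit} gives the optimizer. We have $H(\pi\mid\pi^{k,n})=\int\log f\,d\rho+\int\log g\,d\mu-S^{k,n}$, so \eqref{eq:incr} shows that
\begin{equation}\label{eq:sandwich}
H(\pi\mid\pi^{n+2,n+1})\le H(\pi\mid\pi^{n+1,n+1})\le H(\pi\mid\pi^{n+1,n})<\infty,\qquad n\ge1 .
\end{equation}
Suppose that $\cG$ has no arc. Then $\Phi=0$ and $\eta_n=\|v^n\|_2$. By \eqref{eq:chi} and \eqref{eq:fast}, $\eta_{n+1}\le\chi\eta_n+o(1)\eta_{n-1}$. Fix $\vartheta\in(\chi,1)$. The factor $o(1)$ is eventually at most $\vartheta(\vartheta-\chi)$, and induction gives $\eta_n\le C\vartheta^n$. By \eqref{eq:entropy}, the asserted bound holds for every $\theta\in(\chi^2,1)$. The last assertion follows from Theorem~\ref{thm:crit}, proved next.
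\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
Now $\eps_n>0$. By \eqref{eq:slow}, $\tau^{n+1}-\tau^n\to0$, so $\eps_{n+1}/\eps_n\to1$. Put $y_n=\|v^n\|_2/\eps_n$. Then \eqref{eq:fast} gives
\[
y_{n+1}\le(\chi+o(1))\max\{y_n,y_{n-1}\}+C .
\]
Since $\chi<1$, the sequence $y_n$ is bounded. Thus $\eta_{n-1}=O(\eps_n)$, and
\begin{equation}\label{eq:euler}
\tau^{n+1}-\tau^n=-\nabla\Phi(\tau^n)+O(\eps_n^2)=O(\eps_n).
\end{equation}
Let $\tau(s)$ be the linear interpolation of $(\tau^n)$. On $[n,n+1]$ we have $\nabla^2\Phi(\tau(s))=O(\eps_n)$, so the defect of $\tau$ is $O(\eps_n^2)$. By Lemma~\ref{lem:apriori}, $\sum\eps_n^2<\infty$. Hence Proposition~\ref{prop:flow} applies. It gives the expansion of $\tau^n$, and
\[
n\,\Phi(\tau^n)\to\Gamma,\qquad -n\nabla\Phi(\tau^n)\to h^1 .
\]
In particular $\eps_n\asymp1/n$ and $\eta_n=O(1/n)$. Part~1 follows from \eqref{eq:entropy} and \eqref{eq:sandwich}. The two norms in Part~3 are $\|u^n\|_2$ and $\|v^n\|_2$, which are $O(\eta_n)$.

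For Part~2, subtract two consecutive instances of \eqref{eq:fast}. By \eqref{eq:euler}, the coefficients $e^{-\partial_e\tau^n}$ change by $O(n^{-2})$. Hence
\[
\|v^{n+1}-v^n\|_2\le\chi\|v^n-v^{n-1}\|_2+o(1/n),
\]
and so $\|v^{n+1}-v^n\|_2=o(1/n)$. Let
\[
\phi_n=\log\frac{d\mu^{n+1,n}}{d\mu}=\log\frac{\tilde g^n}{\tilde g^n_+}=(v^n-v^{n+1})-(\tau^{n+1}-\tau^n).
\]
By \eqref{eq:euler}, $n\phi_n\to-h^1$ in $L^2(\mu)$. By \eqref{eq:el2} and \eqref{eq:sup},
\[
0\le e^{\phi_n}-1-\phi_n\le C\min\{V/n,V^2/n^2\}.
\]
Dominated convergence gives $n(e^{\phi_n}-1)\to-h^1$ in $L^2(\mu)$. Finally, $H(\mu\mid\mu^{n+1,n})=\int(e^{\phi_n}-1-\phi_n)\,d\mu$. After multiplication by $n^2$, the integrand tends to $(h^1)^2/2$ in measure and is dominated by $CV^2$. So the integral tends to $\Gamma/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}\label{sec:rate}

Under the hypotheses of the theorem, $V$ can be taken constant. We first identify $\theta_*$; the matrix analogue is in \cite{Knight}.

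\begin{lemma}\label{lem:theta}
One has $\theta_*=\chi^2$.
\end{lemma}

\begin{proof}
The proof of Theorem~\ref{thm:exp} gives $\theta_*\le\chi^2$, so we may assume $\chi>0$. The function $v^{n+1}$ is obtained by centering $-\log K^*(1/Ke^{v^n})$. This map does not increase the oscillation. The kernel of $K$ is bounded, so Taylor's formula gives, whenever $\operatorname{osc}v^0\le1$,
\[
\|v^{n+1}-K^*Kv^n\|_2\le C_0\|v^n\|_2^2,
\]
with $C_0$ independent of the initialization.

Let $\phi$ be a centered unit eigenfunction of $K^*K$ with eigenvalue $\chi$. It is bounded. Take $g^0=ge^{s\phi}$ with $s>0$ small. If $\chi+C_0s\le\chi^{3/4}$, induction gives $\|v^n\|_2\le s\chi^{3n/4}$. Decreasing $s$ further, we obtain
\[
\chi^{-n}\langle v^n,\phi\rangle\ge s-C_0s^2\sum_{l\ge0}\chi^{l/2-1}\ge s/2 .
\]
For a centered variable of oscillation at most $1$, the logarithm of the exponential moment is at least a fixed multiple of the variance. Applying this to the conditional laws of $\pi$ gives
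\[
H(\pi\mid\pi^{n+1,n})=\int(\log Ke^{v^n}-Kv^n)\,d\rho\ge c\,\langle v^n,(I-K^*K)v^n\rangle\ge\frac{c(1-\chi)s^2}4\,\chi^{2n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By the Schr\"odinger system, $f$ and $g$ vary by a factor of at most $e^M$ within each regime. Recall that $\gamma$ is a diagonal scaling of $k$. So there are positive numbers $A_i,B_j$ such that the density of $\pi$ on the block $(i,j)$, with respect to $\hat\rho_i\otimes\hat\mu_j$, lies between $e^{-3M}A_i\gamma_{ij}B_j$ and $A_i\gamma_{ij}B_j$. The block masses $\bar\pi_{ij}$ therefore satisfy
\[
\log(\bar\pi_{ij}/\gamma_{ij})=\log A_i+\log B_j-d_{ij},\qquad 0\le d_{ij}\le3M,\qquad(i,j)\in\cE .
\]
Orient $(i,j)$ from $i$ to $j$ if $\bar\pi_{ij}>\gamma_{ij}$, and from $j$ to $i$ if $\bar\pi_{ij}<\gamma_{ij}$. The two matrices have the same marginals, so $|\bar\pi-\gamma|$ is a circulation. Each oriented edge thus lies on a simple directed cycle, which has at most $m$ edges of each kind. Sum $|\log(\bar\pi_{ij}/\gamma_{ij})|$ along this cycle. The terms $\log A_i$ and $\log B_j$ cancel, so the sum is at most $3mM$. Hence $|\log(\bar\pi_{ij}/\gamma_{ij})|\le3mM$ on $\cE$.

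Let $\pi^\gamma\in\Pi(\rho,\mu)$ be the coupling with blocks $\gamma_{ij}\,\hat\rho_i\otimes\hat\mu_j$. We have shown that
\begin{equation}\label{eq:compare}
e^{-3(m+1)M}\pi^\gamma\le\pi\le e^{3(m+1)M}\pi^\gamma .
\end{equation}
If $\mu$ is a point mass, then $\chi=\varsigma=0$ and we are done. Otherwise, \eqref{eq:dirichlet} gives
\[
1-\chi=\inf\Bigl\{\int(\phi(z')-\psi(z))^2d\pi:\ \operatorname{Var}_\mu\phi=1,\ \psi\in L^2(\rho)\Bigr\}.
\]
Conditional expectation under $\pi^\gamma$ annihilates functions that are centered in each regime. On functions of the regime, it acts in orthonormal coordinates by the matrix $\gamma_{ij}/\sqrt{\bar\rho(i)\bar\mu(j)}$. So the same infimum for $\pi^\gamma$ equals $1-\varsigma^2$. The theorem follows from \eqref{eq:compare} and Lemma~\ref{lem:theta}.
\end{proof}

\appendix
\section{Proof of the Bounds on the Reference Process Density}

We prove \eqref{eq:gauss}. Let $\mathfrak g_v$ be the centered Gaussian density with covariance $vI_d$. Let $p_i$ be the transition density of \eqref{eq:model} with the regime frozen at $i$. Under the conditions of Example~\ref{ex:kernel}, its generator can be written in divergence form with a bounded first-order term. Aronson's estimates \cite{Aronson} then give $A\ge1$ and $\underline a,\overline a>0$ such that
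\[
A^{-1}\mathfrak g_{\underline a(t-s)}(y-x)\le p_i(s,x;t,y)\le A\,\mathfrak g_{\overline a(t-s)}(y-x),\qquad0\le s<t\le T .
\]
Let $p_i^\dagger$ be the density of the same diffusion killed at rate $\sum_{j\ne i}\lambda_{ij}\le m\Lambda$. Then $e^{-m\Lambda(t-s)}p_i\le p_i^\dagger\le p_i$.

Decompose the process according to its successive regimes $i=i_0,\dots,i_n=j$ and the times and positions of its switches. With $(t_0,x_0)=(0,x)$ and $(t_{n+1},x_{n+1})=(T,y)$, this gives
\[
r_{ij}(x,y)=\sum_{n\ge0}\ \sum_{i_0,\dots,i_n}\int_{0<t_1<\dots<t_n<T}\int_{(\R^d)^n}
\prod_{l=0}^np^\dagger_{i_l}(t_l,x_l;t_{l+1},x_{l+1})\prod_{l=1}^n\lambda_{i_{l-1}i_l}(t_l,x_l)\,dx_l\,dt_l .
\]
There are at most $m^n$ paths of length $n$, and each product of intensities is at most $\Lambda^nk_{ij}$. Convolving the Gaussian upper bounds yields
\[
r_{ij}(x,y)\le A\,e^{Am\Lambda T}k_{ij}\,\mathfrak g_{\overline aT}(y-x).
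\]
If $k_{ij}>0$, the maximum defining it is attained on a path of some length $n<m$, because all the constants $\ell$ are at most $1$. Keeping only that path yields
\[
r_{ij}(x,y)\ge e^{-m\Lambda T}A^{-n-1}\frac{T^n}{n!}\,k_{ij}\,\mathfrak g_{\underline aT}(y-x).
\]
This proves \eqref{eq:gauss}. Since $|x-y|^2\le2|x|^2+2|y|^2$, one may take for $V$ a sufficiently large multiple of $e^{|x|^2/(\underline aT)}$.

\end{document}
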